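# Time-Varying Shortest Paths with Waiting Constraints: A Proof by Static Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs. Each arc has a nonnegative integer transit time and a nonnegative cost, both depending on the integer departure time. Cai, Kloks, and Wong gave pseudopolynomial algorithms for finding a cheapest path, with repeated vertices allowed, that meets a deadline $T$ when waiting is arbitrary, prohibited, or bounded at each vertex. We give one short proof for all three variants. Each is an ordinary shortest path problem in a static graph of size $O(T(m+n))$ whose strong components have at most $2n$ nodes. The running time is $O(T(m+n))$ if all transit times are positive and $O(T(m+n\log n))$ in general. The waiting constraints are built into the graph, so no data structure is needed to enforce them.

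## 1. INTRODUCTION

When the costs and transit times in a network change over time, a traveler must choose both a route and the moment to leave each vertex on it. A shipment, for instance, may be held at a depot until a cheaper service runs, provided that the depot will keep it that long and the delivery deadline $T$ is still met.

Cai, Kloks, and Wong [3] studied this problem in discrete time, with arbitrary, zero, and bounded waiting times. For positive transit times, their Theorems 1–3 give running times of $O(T(m+n))$, $O(T(m+n))$, and $O(T(m+n\log T))$, respectively. For nonnegative transit times, their Theorem 4 adds $O(Tn\log n)$ to each bound. Their proof uses a recurrence for each variant, a sorting step, a heap at every vertex for bounded waiting, and a further induction for zero transit times.

Dean [6] later applied speedup techniques for dynamic programming to several classes of waiting policies. For temporal graphs, Bentert et al. [1] maintain a pruned list of arrivals at every vertex and run Dijkstra's algorithm at every time step. Brunelli and Viennot [2] maintain lists of departure intervals and obtain linear time for suitably sorted input without zero-time cycles. The shortest earlier argument that we know follows the pattern of [1]: sweep through time, keeping the useful recent arrivals at each vertex in a monotone queue. One must then prove an invariant for the discarding of expired and dominated arrivals, amortize the deletions, and carry the invariant through the Dijkstra phases.

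In this article, we remove these steps. Everything specific to the problem is contained in two short lemmas about the arcs of one static graph, and neither lemma involves a cost or the state of an algorithm. What remains is a standard shortest path computation. We obtain all the bounds of [3], without the term $Tn\log T$. The saving of that term is not new, since the monotone queue also achieves it. Our contribution is the proof.

The ingredients are classical. Time expansion goes back to Ford and Fulkerson [7]. Applied directly to bounded waiting, it has an arc for every permitted pair of arrival and departure times, and there can be $\Theta(nT^2)$ of these. We avoid them by splitting each waiting window into a suffix of one block and a prefix of the next. This is the device of van Herk [13] and Gil and Werman [9] for sliding-window minima (see also [10]). Computing shortest paths one strong component at a time is the method of Takaoka [11]. Our observation is that the splitting can be built into the time-expanded graph, using arcs that point backward in time, and that these arcs lie on no cycle.

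Section 2 states the problem, and Section 3 constructs the static graph. Sections 4 and 5 treat positive and nonnegative transit times, respectively. Section 6 concludes.

## 2. PROBLEM FORMULATION

We use the model of [3]. We are given a directed graph $G=(V,E)$ with $n=|V|\ge 2$ and $m=|E|$, a source $s$, and an integer $T\ge1$. All times are integers, and intervals are sets of integers. Leaving $x$ along the arc $(x,y)$ at time $u\in[0,T]$ takes *transit time* $b(x,y,u)\ge0$ and has cost, or *length*, $c(x,y,u)\ge0$. Reading one of these values, or performing an arithmetic operation, takes constant time. Each vertex $x$ has an integer waiting bound $U_x\ge 0$, and we may assume that $U_x\le T$.

**Definition 1.** *The* window *of a vertex $x$ at time $a\in[0,T]$ is*
$$W_x(a)=[a,\ \min\{a+U_x,T\}].$$

**Definition 2.** *A* move *from $(x,a)$ to $(y,a')$ consists of an arc $(x,y)\in E$ and a departure time $u\in W_x(a)$ such that $a'=u+b(x,y,u)\le T$. Its waiting time is $u-a$, and its length is $c(x,y,u)$.*

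**Definition 3.** *A* feasible path *to $y$ of time $t$ is a sequence of consecutive moves leading from $(s,0)$ to $(y,t)$. Its length is the sum of the lengths of its moves.*

The problem is to find a shortest feasible path to a given vertex $y$, together with its waiting times, or to report that none exists. We write $d^*(y)$ for the optimal length, which is $\infty$ in the latter case. Waiting after the final arrival is of no use and has been omitted.

As in the recurrences of [3], a path may revisit a vertex, and the bound $U_x$ applies to each visit. (If repetitions are forbidden, even feasibility under bounded waiting is NP-hard [4].)

In [3], the general problem is called TCSP-CWT. The problem with arbitrary waiting times, TCSP-AWT, is the case where $U_x=T$ for all $x$. The problem with zero waiting times, TCSP-ZWT, is the case where $U_x=0$ for all $x$. It therefore suffices to treat bounded waiting.

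## 3. BOUNDED WAITING TIMES

We mark certain times at each vertex, counting back from the deadline.

**Definition 4.** *A time $t\in[0,T]$ is a* checkpoint *of $x$ if $t\equiv T \pmod{U_x+1}$.*

Every window of $x$ contains exactly one checkpoint. Indeed, either it consists of $U_x+1$ consecutive integers, or it is shorter and contains $T$. Our idea is to cover a window by starting at its two ends and walking toward this checkpoint.

**Definition 5.** *For every $x\in V$ and $t\in[0,T]$, the graph $H$ has an* arrival node *$x_t$ and two* departure nodes *$x_t^+$ and $x_t^-$. Its arcs are as follows:*

- **A1.** *For every $t$ that is not a checkpoint of $x$ (so $t<T$), the arcs $x_t^+\to x_{t+1}^+$ and $x_{t+1}^-\to x_t^-$.*
- **A2.** *For every window $W_x(a)=[a,e]$, the arc $x_a\to x_a^+$ and, unless $e$ is a checkpoint of $x$, the arc $x_a\to x_e^-$.*
- **A3.** *For every $(x,y)\in E$ and $u\in[0,T]$ with $a'=u+b(x,y,u)\le T$, the arcs $x_u^+\to y_{a'}$ and $x_u^-\to y_{a'}$.*

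*The arcs A1 and A2 are* waiting arcs *and have length $0$. The arcs A3 are* travel arcs *and have length $c(x,y,u)$.*

The graph $H$ has $3n(T+1)$ nodes and at most $(4n+2m)(T+1)$ arcs. It can be written down in $O(T(m+n))$ time.

Figure 1 shows an example with $T=11$ and $U_x=3$, so that the checkpoints are $3$, $7$, and $11$. The window at time $6$ is $[6,9]$. The node $x_6$ has arcs to $x_6^+$ and $x_9^-$, from which waiting arcs lead on to $x_7^+$ and $x_8^-$ and no further.

```
 t     0   1   2   3  |  4   5   6   7  |  8   9   10  11
 x+    o → o → o → o  |  o → o → * → *  |  o → o → o → o
 x-    o ← o ← o ← o  |  o ← o ← o ← o  |  * ← * ← o ← o
```

**Fig. 1.** The arcs A1 at a vertex $x$. Stars mark the nodes reached from $x_6$ by waiting arcs.

**Lemma 1.** *Let $h$ be the checkpoint in $W_x(a)=[a,e]$. The departure nodes reachable from $x_a$ by waiting arcs are exactly*
$$x_u^+\quad(a\le u\le h)\qquad\text{and}\qquad x_u^-\quad(h<u\le e).$$

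*Proof.* Among the arcs A1 at $x$ indexed by $t\in[a,e]$, only those with $t=h$ are missing. Hence, the arc $x_a\to x_a^+$ leads along $x_a^+,\dots,x_h^+$ and stops there. If $e=h$, no other arc leaves $x_a$. If $e>h$, the only other arc is $x_a\to x_e^-$, which leads along $x_e^-,\dots,x_{h+1}^-$ and stops there. ■

**Corollary 1.** *Walks in $H$ from $x_a$ to $y_t$ correspond, with equal lengths, to sequences of consecutive moves from $(x,a)$ to $(y,t)$. In particular, if $d(v)$ is the distance from $s_0$ to $v$ in $H$, then*
$$d^*(y)=\min_{0\le t\le T} d(y_t).$$

*Proof.* Cut the walk at its arrival nodes. The arcs entering arrival nodes are precisely the travel arcs, so each piece consists of waiting arcs followed by one travel arc. By Lemma 1, the departure times available to a piece starting at $z_r$ are exactly those in $W_z(r)$. By A3, each piece is therefore a move of the same length, and every move arises in this way. ■

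**Remark 1.** A shortest path tree of $H$ rooted at $s_0$ thus solves the problem for all destinations. To recover an optimal path to $y$, trace the tree back from the best node $y_t$, in $O(Tn)$ time. A piece that starts at $x_a$ and takes its travel arc from $x_u^+$ or $x_u^-$ prescribes the waiting time $u-a$ at $x$.

## 4. POSITIVE TRANSIT TIMES

Since some arcs of $H$ point backward in time, we have to locate its cycles. The next lemma does so for all nonnegative transit times, and it will be used again in Section 5.

**Lemma 2.** *Every closed walk in $H$ with at least one arc uses a travel arc of transit time zero. Moreover, it lies within the set $\{x_t,x_t^+ \mid x\in V\}$ for a single time $t$.*

*Proof.* The arcs A1 form disjoint directed paths, and every other arc has an arrival node as an endpoint. Hence, the walk contains an arrival node, and by Corollary 1 it is a cyclic sequence of moves. A move from $(x,a)$ to $(y,a')$ with departure time $u$ satisfies $a\le u\le a'$. As the sequence is cyclic, all these times have the same value $t$, so all the transit times are zero. By Lemma 1, a move with $a=u=a'=t$ is the piece $x_t\to x_t^+\to y_t$. ■

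If all transit times are positive, then $H$ is acyclic. A shortest path tree of an acyclic graph is found in linear time by relaxing the arcs in topological order [5]. With Corollary 1 and Remark 1, this proves

**Theorem 1.** *If all transit times are positive integers, then each of TCSP-AWT, TCSP-ZWT, and TCSP-CWT is solvable in $O(T(m+n))$ time.*

## 5. NONNEGATIVE TRANSIT TIMES

We now allow transit times to be zero. A strong component with more than one node has a closed walk through all its nodes, so Lemma 2 gives

**Corollary 2.** *Every strong component of $H$ has at most $2n$ nodes.*

We use two standard facts about a directed graph with $N\ge2$ nodes and $M$ arcs. Its strong components can be listed in topological order in $O(M+N)$ time [12]. If its lengths are nonnegative, Dijkstra's algorithm with Fibonacci heaps finds a shortest path tree in $O(M+N\log N)$ time [8].

Figure 2 combines the two, as in [11]. Running Dijkstra's algorithm *from the labels $\lambda$* means running it from an extra node that has an arc of length $\lambda(v)$ to each node $v$ with a finite label. Artificial arcs of this kind are also used in [3].

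```
Algorithm STATIC-TCSP
begin
  Build H
  For each strong component K of H, in topological order, do
    For each v in K do
      λ(v) := min { D(z) + length(z,v) | (z,v) an arc, z not in K }
    If s_0 is in K then λ(s_0) := 0
    Run Dijkstra's algorithm on K from the labels λ
    For each v in K do D(v) := the distance found
end.
```

**Fig. 2.** Algorithm STATIC-TCSP. The minimum of the empty set is $\infty$.

**Lemma 3.** *The algorithm STATIC-TCSP computes $D(v)=d(v)$ for all nodes $v$, together with a shortest path tree, in $O(T(m+n\log n))$ time.*

*Proof.* Suppose that $D=d$ on the components before $K$. A walk from $s_0$ to a node of $K$ either starts in $K$ or enters it from an earlier component, and from then on it stays in $K$. The label $\lambda(v)$ is the least length of a walk from $s_0$ that ends on first meeting $K$, at $v$. Dijkstra's algorithm minimizes over all such nodes $v$ and all continuations inside $K$. Hence, $D=d$ on $K$. Recording the arc that supplies each final value gives the tree.

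Let $m_K$ be the number of arcs with head in $K$. By Corollary 2, processing $K$ takes $O(m_K+|K|\log n)$ time. Since $\sum_K m_K=O(T(m+n))$ and $\sum_K|K|=O(Tn)$, the total is $O(T(m+n\log n))$. This also covers the time to build $H$ and list its components. ■

From Corollary 1, Remark 1, and Lemma 3, we obtain the following theorem, which contains Theorem 4 of [3].

**Theorem 2.** *If all transit times are nonnegative integers and all lengths are nonnegative, then each of TCSP-AWT, TCSP-ZWT, and TCSP-CWT is solvable in $O(T(m+n\log n))$ time.*

## 6. CONCLUSIONS

We have derived the four theorems of [3] from a single static graph. Lemma 1 shows that it permits exactly the allowed waiting times, and Lemma 2 shows that each of its cycles stays at one instant. The three variants differ only in the placement of the checkpoints. With zero waiting, every time is a checkpoint, and with arbitrary waiting, only $T$ is.

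The construction uses the fact that $U_x$ does not change over time. A natural question is which time-dependent waiting rules can be represented by an equally small and simple graph.
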